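# The Exact AUC-spec Objective Needs Order $K^5\log n$ Labels to Recover the Separating Eigenvector of a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical graph-based semi-supervised methods prescribe the values of a smooth vector at the labeled points. Katz and Jaffe proposed to prescribe only their order, by rewarding the area under the ROC curve (AUC). For a product manifold whose classes are separated by the $K$-th Laplacian eigenvector, they gave a bound of $O(K^2\log n)$ labels for a smoothed objective restricted to the leading $K$ eigenvectors. We determine how many labels their exact, unrestricted objective needs on an $n$-point grid over a rectangle of aspect ratio $K$. The labeled points are random, the AUC has any fixed positive weight, and $n\to\infty$ before $K\to\infty$.

The threshold for recovering the separating eigenvector is $K^5\log n$. With equally many labels per class, the correlation with this eigenvector tends to $2/\pi$ at every scale strictly between $K\log n$ and $K^5\log n$. With $K^2\log n$ labels, thresholding at zero has asymptotic error at least $1/4$. With any fixed unequal ratio of labels, the correlation tends to zero and the asymptotic error is at least $1/2$ for every budget from $\log n$ to $o(K^5\log n)$. In the same model, label propagation succeeds once the number of labels is much larger than $K\log n$.

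## 1 Introduction

Semi-supervised learning (SSL) uses a large unlabeled sample to reduce the number of labels a classifier needs. Graph-based methods do this by searching for a prediction vector that varies slowly over a similarity graph.

Belkin and Niyogi [1] fit the labels within the span of the leading Laplacian eigenvectors. Label propagation (LP) [15] instead minimizes the Laplacian quadratic form among vectors that agree with the given labels. Nadler, Srebro and Zhou [12] showed that LP degenerates in dimension two or more when the number of labels is fixed and the unlabeled sample grows.

Katz and Jaffe [10] argued that prescribing values is unnecessarily restrictive. Their method, AUC-spec, is derived from an *ideal objective* that asks for a smooth vector ranking the positive labeled points above the negative ones. They studied it on a product manifold, where an eigenvector $\mathbf v_K$ separates the classes. Their Lemma 4.1 shows that the minimizer is at least as smooth as $\mathbf v_K$. Their Theorem 4.2 bounds the inner product with $\mathbf v_K$ using $O(K^2\log n)$ labels, but for a simplified problem: the AUC is smoothed by a sigmoid, and the search is confined to the leading $K$ eigenvectors. They note that the two problems differ and give no label bound for the ideal one.

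We settle this question for the grid version of their rectangle example, in the limit described in Section 1.2. Our contributions are as follows. (i) We prove that the ideal objective recovers $\mathbf v_K$ above $K^5\log n$ labels and fails below that order. (ii) For equally many labels per class, we identify the minimizer between $K\log n$ and $K^5\log n$ labels. It nearly vanishes on half of the data and has correlation $2/\pi$ with $\mathbf v_K$. (iii) We prove lower bounds on the error of the AUC-spec prediction rule, with a sharp label threshold when the label counts are unequal. (iv) We show that $\omega(K\log n)$ labels suffice for LP, so replacing values by order can raise the label requirement by a factor of order $K^4$.

These results concern the ideal objective. They are not lower bounds for the sigmoid iteration used in the experiments of [10].

### 1.1 Related work: low label rates and pointwise constraints

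Calder, Slepčev and Thorpe [3] studied LP on random geometric graphs of bandwidth $\varepsilon$. Under conditions on $\varepsilon$, they showed that it degenerates at label rates $\ll\varepsilon^2$ and is consistent at rates $\gg\varepsilon^2$. Dunlop et al. [6] derived continuum limits for probit and level-set models, where labels are signs of a latent function. Norm-constrained Laplacian objectives appear in [8, 9]. These works do not treat the Rayleigh quotient under order constraints.

The replacement of many small obstacles by a zeroth-order penalty is classical. See Rauch and Taylor [14], and Cioranescu and Murat [4], who also treat one-sided obstacles. Proposition 1 is a graph version of this principle, and its Green's function corrector follows the point-interaction idea of [7, 13]. The splitting of competing components into the positive and negative parts of an eigenfunction is familiar from optimal partition problems [5]. Our contribution is to show that order constraints cause such a splitting and to find the number of labels at which it stops.

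### 1.2 Problem setting and preliminaries

For an integer $K\ge2$, let
$$\Omega=(0,\pi K)\times(-\pi/2,\pi/2).$$
The class of $z=(x,y)$ is $s(z)=\operatorname{sign}y$. For an even integer $b$, divide $\Omega$ into $n=Kb^2$ squares of side $h=\pi/b$. Their centers are the nodes, and nearest neighbors are joined with unit weight. Let $L$ be the unnormalized Laplacian.

The eigenvectors of $L$ are the samples of
$$e_{jk}=\cos(jx/K)\cos(k(y+\pi/2)),\qquad 0\le j<Kb,\quad 0\le k<b.$$
The eigenvalues are $S(jh/K,kh)$, where $S(\theta)=4\sin^2(\theta_1/2)+4\sin^2(\theta_2/2)$. The first $K-1$ nonconstant eigenvectors depend only on $x$. Breaking one tie, the next is
$$\mathbf v_K=\sqrt{2/n}\,\sin y,\qquad \lambda_K\le h^2=\pi^2K/n.$$
Thus the monotonicity, independence and boundedness properties assumed in [10, Section 4] hold exactly.

We draw $m_-=\lceil\ell\log n\rceil$ negative and $m_+=\lceil\rho\ell\log n\rceil$ positive labeled nodes, independently and uniformly within each class. We denote them by $\mathcal N$ and $\mathcal P$. The ratio $\rho\ge1$ is fixed; the analysis in [10] takes $\rho=1$.

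We first let $n\to\infty$, and then let $K\to\infty$ with $\ell=\ell(K)>0$. Thus "$Z\le a+o(1)$" means that there are numbers $\varepsilon_K\to0$ such that, for each $K$, the inequality $Z\le a+\varepsilon_K$ holds with probability tending to one as $n\to\infty$. We write $f\ll g$ for $f/g\to0$.

Angle brackets denote averages, and for functions $\|u\|^2=\langle u^2\rangle$. We write $\bar u=\langle u\rangle$, $\operatorname{Var}u=\|u-\bar u\|^2$ and $u_\pm=\max(\pm u,0)$. Functions on nodes are extended as constants on the squares.

## 2 Graph-based objectives for SSL

**Label propagation.** LP minimizes $\mathbf v^TL\mathbf v$ subject to $\mathbf v=s$ on $\mathcal P\cup\mathcal N$, and predicts by sign.

**The ideal AUC-spec objective.** The objective in [10, Eq. (3)] is
$$J(\mathbf v)=\mathbf v^TL\mathbf v-\frac{\gamma}{m_+m_-}\sum_{i\in\mathcal P,\,j\in\mathcal N}\mathbf 1(v_i>v_j).\tag{1}$$
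We minimize over Euclidean unit vectors orthogonal to the constants. Without this orthogonality, nearly constant vectors approach the trivial infimum $-\gamma$.

The strict inequalities may prevent the infimum from being attained. We therefore let $\hat{\mathbf v}$ be any minimizer of (1) with $>$ replaced by $\ge$. Adding a small multiple of $s$ breaks all ties correctly, so these minimizers are exactly the limit points of minimizing sequences of (1). Our statements hold simultaneously for all of them.

We assume throughout that
$$\gamma>m_+m_-\lambda_K.\tag{2}$$
For large $n$, this includes every fixed $\gamma>0$. It also includes every $\gamma$ for which the bound in [10, Theorem 4.2] is positive, since that requires $\gamma\gtrsim\sqrt n\,\lambda_K$.

Under (2), a vector that misorders even one pair has a larger objective than $\mathbf v_K$. Hence $\hat{\mathbf v}$ is the smoothest centered unit vector with a *separating threshold* $\tau$, meaning
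$$\max_{\mathcal N}\hat v_j\le\tau\le\min_{\mathcal P}\hat v_i.$$
We call a threshold *admissible* if it is separating or if it equals zero, the choice made in [10]. The *error* at $\tau$ is the fraction of nodes misclassified by $\mathbf 1(\hat v_i\ge\tau)$.

**Why order can mislead: a heuristic.** The function $\sin y$ and its positive part both have Rayleigh quotient $1$. Sparse labels let the positive part extend a distance $\delta\asymp\sqrt{K/\ell}$ into the negative class. This lowers its quotient by order $\delta$, provided that the negative part is absent there.

Both parts can obtain this gain by occupying opposite ends of the rectangle. The resulting variation in $x$ costs $K^{-2}$. The gain exceeds the cost when $\delta\gg K^{-2}$, that is, when $\ell\ll K^5$.

## 3 Method: a continuum limit

Set $\mu=8\ell/(\pi K)$. Let $M=\mu$ on $\{y<0\}$ and $M=\rho\mu$ on $\{y>0\}$. For $u\in H^1(\Omega)$, define
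$$E(u)=\big\langle|\nabla u|^2+M(su)_-^2\big\rangle,\qquad E_{\rm LP}(u)=\big\langle|\nabla u|^2+M(u-s)^2\big\rangle.$$
Let $\mathcal U$ be the set of minimizers of $E$ subject to $\operatorname{Var}u=1$. Under this constraint, a bound on $E$ controls both $\nabla u$ and $\bar u$. Hence $\mathcal U$ is nonempty and compact in $L^2$.

**Proposition 1.** *Fix $K,\ell,\rho$, assume (2), and let $n\to\infty$.*

*(a) The $L^2$ distance from $\sqrt n(\hat{\mathbf v}-\tau)$ to $\mathcal U$ tends to zero in probability, uniformly over minimizers and separating thresholds.*

*(b) The output of LP converges in $L^2$, in probability, to the unique minimizer of $E_{\rm LP}$.*

The proof is in Appendix A. The proposition reduces our questions to estimates on $\mathcal U$. The inner product $\hat{\mathbf v}^T\mathbf v_K$ becomes $\sqrt2\langle u\sin y\rangle$. A separating threshold becomes the level $c=0$, and the zero threshold becomes $c=\bar u$.

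The error lies between the relative areas of $\{s(u-c)<0\}$ and $\{s(u-c)\le0\}$. These are respectively lower and upper semicontinuous in $L^2$. Lower bounds on the first and upper bounds on the second, valid throughout $\mathcal U$, therefore transfer to the graph.

## 4 Label complexity in the product-manifold model

We begin with the baseline.

**Lemma 2.** *If $\ell\gg K$, LP has error $o(1)$, and its centered and normalized output has inner product $2\sqrt2/\pi+o(1)$ with $\mathbf v_K$. If $\rho=1$, its error tends to zero in probability as $n\to\infty$ for every fixed $K$ and $\ell>0$.*

*Proof.* Let $u$ minimize $E_{\rm LP}$. For $\mu\ge1$, the competitor $\max(-1,\min(1,\sqrt\mu\,y))$ has energy at most $C\sqrt\mu$. Thus $\|u-s\|^2\le C\mu^{-1/2}$. Since $\sqrt2\langle|\sin y|\rangle=2\sqrt2/\pi$, the first claim follows. For $\rho=1$, the minimizer is
$$u=s\left(1-\frac{\cosh(\sqrt\mu(\pi/2-|y|))}{\cosh(\sqrt\mu\,\pi/2)}\right),$$
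which has the correct sign whenever $y\ne0$. ∎

The next two theorems are proved in Appendices B and C.

**Theorem 3 (equal label counts).** *In the model of Section 1.2, let $\rho=1$ and assume (2). Then*
$$|\hat{\mathbf v}^T\mathbf v_K|=\begin{cases}o(1),&\ell\ll K,\\ 2/\pi+o(1),&K\ll\ell\ll K^5,\\ 1-o(1),&\ell\gg K^5.\end{cases}$$
*The upper bound $2/\pi+o(1)$ holds whenever $\ell\ll K^5$. At every admissible threshold, the error is at least $1/4-o(1)$ if $K\ll\ell\ll K^3$, and is $o(1)$ if $\ell\gg K^5$.*

**Theorem 4 (unequal label counts).** *In the same model, fix $\rho>1$ and assume (2).*

*(a) If $1\le\ell\ll K^5$, then $n^{-1/2}\sum_i|\hat v_i|=o(1)$ and $|\hat{\mathbf v}^T\mathbf v_K|=o(1)$. The error at every admissible threshold is at least $1/2-o(1)$.*

*(b) If $\ell\gg K^5$, then $|\hat{\mathbf v}^T\mathbf v_K|=1-o(1)$. The error at every admissible threshold is $o(1)$.*

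We make three observations.

(i) The budget $K^2\log n$ lies in the middle regime of Theorem 3. In that regime, up to reflection in $x$ and an $o(1)$ error in $L^2$,
$$\sqrt n\,\hat{\mathbf v}=2\sqrt2\Big[\big(\cos\tfrac xK\big)_+(\sin y)_+-\big(\cos\tfrac xK\big)_-(\sin y)_-\Big].$$
Half of each class receives a score close to zero.

(ii) Smoothness does not prevent localization. The vector in Theorem 4(a) satisfies $\hat{\mathbf v}^TL\hat{\mathbf v}\le\lambda_K$, yet its squared norm concentrates on a vanishing fraction of the nodes.

(iii) The spectral truncation in [10] removes this failure even without the sigmoid. In the truncated space, $\sqrt n(\mathbf v-\tau)$ has the form $f(x)+a\sin y$ and ranges over a bounded finite-dimensional set. As the labels become dense, every limit satisfies $s(f+a\sin y)\ge0$. Letting $y\to0$ forces $f=0$. So the truncated problem recovers $\mathbf v_K$ for every $\ell>0$.

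## 5 Conclusion and future work

On the rectangular grid, the ideal AUC-spec objective does have a label bound that is polynomial in $K$ and logarithmic in $n$. The sharp exponent for recovering $\mathbf v_K$ is five, so the quadratic bound of [10] cannot be extended to this objective.

Several questions remain. For equal label counts, our classification bounds leave a gap between $K^3\log n$ and $K^5\log n$. We do not bound the AUC on the unlabeled points, and a threshold chosen by another rule may perform better. Random geometric graphs, weights below (2), and growth of $K$ at a prescribed rate in $n$ are also not covered.

## A Proof of Proposition 1

Here $K,\ell,\rho$ are fixed, and constants may depend on them. Denote the labeled nodes by $z_1,\dots,z_m$. Define
$$\mathcal E_n(u,w)=h^{-2}\langle u\,Lw\rangle,\qquad H_n(u,w)=\mathcal E_n(u,w)+\langle uw\rangle,$$
and $H(u,w)=\langle\nabla u\cdot\nabla w+uw\rangle$. A single argument denotes the quadratic form. By a *polynomial* we mean a finite combination of the $e_{jk}$ with rational coefficients. Polynomials are dense in $H^1$.

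The eigenvalues of $h^{-2}L$ converge to $j^2/K^2+k^2$ and are at least $4/\pi^2$ times these limits. Expansion in eigenvectors therefore gives the following compactness property. If $H_n(u_n)$ is bounded, then a subsequence converges in $L^2$ to some $u\in H^1$, and along it $H_n(u_n,p)\to H(u,p)$ for every polynomial $p$.

We use the following auxiliary lemma.

**Lemma A.1.** *Let $a$ be uniformly continuous on each class. There are random node functions $w_n$ such that $w_n(z_i)=a(z_i)$ for all $i$ with probability tending to one. In probability, $\|w_n\|\to0$ and $H_n(w_n)\to\langle Ma^2\rangle$. Moreover, uniformly over node functions $u$,*
$$H_n(w_n,u)=\sum_i c_i\,a(z_i)u(z_i)-\langle Mau\rangle+o_P(1)\,H_n(u)^{1/2},\tag{3}$$
*where the weights $c_i$ are positive and do not depend on $u$.*

*Proof.* Let $G=n(I+h^{-2}L)^{-1}$, with columns $G_z$. Then $H_n(G_z,u)=u(z)$. Let $G^R$ be the part of its eigenvector expansion with $j+k>R$. The $L^2$-normalized eigenfunctions are bounded by $2$, and $\sum_{j,k}(1+j^2+k^2)^{-2}<\infty$. Thus, uniformly in $n$ and $z$,
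$$\|G_z\|^2\le C,\qquad \|G^R_z\|^2\le\varepsilon_R,\quad\text{where }\varepsilon_R\to0\text{ as }R\to\infty.\tag{4}$$

By reflection, $G$ is a sum over images of the corresponding nonnegative kernel on $\mathbb Z^2$. Keeping one image gives
$$G(z,z)\ge g_n:=\frac n{\pi^2}\int_{[0,\pi]^2}\frac{d\theta}{1+h^{-2}S(\theta)}\sim\frac{\pi K}4\log n.$$
The average of $G(z,z)$ is $\sum_{j,k}(1+h^{-2}S(jh/K,kh))^{-1}$. By monotonicity of the integrand, the terms with $j,k\ge1$ sum to at most $g_n$. The other terms sum to $O(1)$. Consequently,
$$M_n(z):=2m_{s(z)}/G(z,z)$$
is bounded and converges to $M$ in $L^2$.

Put $c_i=1/G(z_i,z_i)$, $\xi_i=c_ia(z_i)G_{z_i}$ and $\tilde w=\sum_i(\xi_i-\mathbb E\xi_i)$. Then
$$H_n(\tilde w,u)=\sum_ic_ia(z_i)u(z_i)-\langle M_nau\rangle,$$
with $a$ sampled at the nodes. So $\tilde w$ satisfies (3).

By (4), $\mathbb E\,\xi_i(z)^2\le C/g_n^2$ for each fixed node $z$. Independence and $m=O(g_n)$ give $\mathbb E\|\tilde w\|^2\le C/g_n$. Since $\xi_i(z_i)=a(z_i)$, the same calculation conditional on $z_i$ shows that $d_i=a(z_i)-\tilde w(z_i)$ satisfies $\mathbb Ed_i^2\le C/g_n$. Hence $\mathbb E\sum_id_i^2\le C$.

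It remains to remove these residuals. The matrix $\Gamma=(G(z_i,z_j))$ dominates $(G^R(z_i,z_j))$ in the positive semidefinite order. The latter has diagonal entries at least $g_n-C_R$. By (4), its off-diagonal part has expected squared Frobenius norm at most $2m^2\varepsilon_R$. Applying Markov's inequality and then letting $R\to\infty$ gives
$$\Pr\big(\Gamma\succeq\tfrac12g_nI\big)\to1.\tag{5}$$
On this event, $w'=\sum_i(\Gamma^{-1}\mathbf d)_iG_{z_i}$ takes the values $d_i$ at the labeled nodes, and
$$H_n(w')=\mathbf d^T\Gamma^{-1}\mathbf d\le\frac2{g_n}\sum_id_i^2=o_P(1).$$
Take $w'=0$ off this event, and set $w_n=\tilde w+w'$. This function has the required values, tends to zero in $L^2$, and satisfies (3).

Finally, take $u=w_n$ in (3). The sum $\sum_ic_ia(z_i)^2$ has mean tending to $\langle Ma^2\rangle$ and variance $O(1/g_n)$. This gives the limit of $H_n(w_n)$. ∎

We now prove the proposition in four steps. For $\beta\in\{0,1\}$, call a node function *$\beta$-feasible* if $s(z_i)u(z_i)\ge\beta$ for all $i$, and put
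$$E_\beta(u)=\langle|\nabla u|^2+M(\beta-su)_+^2\rangle.$$
Note that $E_0=E$. For each polynomial $p$, apply Lemma A.1 with $a=s(\beta-sp)_+$. There are countably many such choices. Every subsequence of $n$ thus has a further subsequence along which all the conclusions hold almost surely. It suffices to argue along such a subsequence.

**Step 1: upper bound.** The function $p+w_n$ is eventually $\beta$-feasible, because $s(p+a)=\max(sp,\beta)$. It converges to $p$, and $H_n(p,w_n)\to0$. Hence $\mathcal E_n(p+w_n)\to E_\beta(p)$.

**Step 2: lower bound.** Suppose that $u_n$ is $\beta$-feasible, $H_n(u_n)$ is bounded, and $u_n\to u$ in $L^2$. Put $f_n=u_n-p-w_n$. Wherever $a\neq0$ we have $s(p+a)=\beta$, so $a(z_i)f_n(z_i)\ge0$ for every $i$. Apply (3) in the inequality
$$H_n(u_n)\ge H_n(p+w_n)+2H_n(p+w_n,f_n).$$
This gives
$$\liminf H_n(u_n)\ge H(p)+\langle Ma^2\rangle+2H(p,u-p)-2\langle Ma(u-p)\rangle.$$
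Letting $p\to u$ in $H^1$ yields $\liminf\mathcal E_n(u_n)\ge E_\beta(u)$.

**Step 3: the ideal objective.** The function $u_n=\sqrt n(\hat{\mathbf v}-\tau)$ minimizes $\mathcal E_n/\operatorname{Var}$ among nonconstant $0$-feasible functions. It has variance $1$ and energy at most $\lambda_K/h^2\le1$.

Its mean stays bounded. Otherwise, a subsequence of $u_n/|\bar u_n|$ would converge to $1$ or $-1$ with vanishing energy. This contradicts Step 2, since $E(\pm1)>0$.

Thus every choice of the sequence $u_n$ is precompact. By Steps 1 and 2, each limit $u$ has variance $1$ and satisfies $E(u)\le E(p)/\operatorname{Var}p$ for all nonconstant polynomials. Hence $u\in\mathcal U$, proving (a).

**Step 4: label propagation.** Clipping to $[-1,1]$ does not increase $\mathcal E_n$. The LP output therefore lies in $[-1,1]$ and minimizes $\mathcal E_n$ among $1$-feasible functions. By Steps 1 and 2, it is precompact and each limit minimizes $E_1$. We have $E_1\le E_{\rm LP}$, with equality for functions bounded by $1$ in absolute value. So each limit minimizes the strictly convex functional $E_{\rm LP}$, proving (b). ∎

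**Remark (fewer than logarithmically many labels).** The proof of (5) also applies when $m=o(\log n)$. Interpolating as above, we can make $\cos(x/K)$ vanish at all labeled nodes by a correction with $H_n\le2m/g_n\to0$. The minimal scaled quotient then tends to the simple first nonzero eigenvalue $K^{-2}$. Hence $\hat{\mathbf v}^T\mathbf v_K\to0$ in probability, and the factor $\log n$ cannot be removed.

## B Proof of the inner-product bounds

From now on, constants do not depend on $K$ or $\ell$. Put $\delta=\min(1,\mu^{-1/2})$. On $(-\pi/2,\pi/2)$, with normalized measure, consider the form
$$q_\mu(f)=\langle (f')^2+\mu\mathbf 1_{y<0}f^2\rangle.$$
Let $\nu=\nu(\mu)>0$ be its lowest eigenvalue, with positive normalized eigenfunction $\phi=\phi_\mu$.

**Lemma B.1.**

*(a) We have $0<1-\nu\le C\delta$. The function $\phi$ is increasing, $\phi\le2$, and $\phi(y)\ge c(|y|+\delta)$ for $y\ge-\delta$. As $\mu\to\infty$, $\phi\to2(\sin y)_+$ uniformly.*

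*(b) Suppose $\mu\ge\mu_0>0$. Write $f=\langle f\phi\rangle\phi+f^\perp$, and call $X=q_\mu(f)-\nu\|f\|^2$ the excess of $f$. With $C=C(\mu_0)$,*
$$\|f^\perp\|^2\le CX,\qquad f^\perp(y)^2\le C(|y|+\delta)X\quad\text{for }y\ge-\delta.$$

*(c) For fixed $\rho>1$,*
$$c\min(\mu,\mu^{-1/2})\le\nu(\rho\mu)-\nu(\mu)\le(\rho-1)\nu(\mu).$$

*Proof.* (a) Testing with $1$ gives $\nu\le\mu/2$. Testing with $(\sin y)_+$, which is not an eigenfunction, gives $\nu<1$. With $k=\sqrt\nu$ and $\kappa=\sqrt{\mu-\nu}$,
$$\phi(y)=\begin{cases}N\cos(k(\pi/2-y)),&y\ge0,\\ \phi(0)\cosh(\kappa(y+\pi/2))/\cosh(\kappa\pi/2),&y\le0.\end{cases}$$
Since $(\sin y)_+\le\phi/N\le1$, we have $1\le N\le2$. Matching derivatives at zero gives
$$\cot(k\pi/2)=\frac{k}{\kappa\tanh(\kappa\pi/2)}.$$
Thus $1-k\sim2\delta/\pi$ as $\mu\to\infty$. For bounded $\mu$, the quantity $1-k$ is bounded below, since $\nu$ is increasing and less than $1$. Hence $1-k\asymp\phi(0)\asymp\delta$ for all $\mu$. Finally, $\phi\ge\max(\phi(0),\sin y)$ for $y\ge0$, and $\phi\ge\phi(0)/e$ on $[-\delta,0]$. The claims follow.

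(b) Dropping continuity at zero leaves two Neumann intervals. So the second eigenvalue is at least $\min(4,\mu)\ge2\nu$. It follows that $q_\mu(f^\perp)\le2X$ and $\|f^\perp\|^2\le CX$. By averaging, some $y_*\in[-\delta,0]$ satisfies $f^\perp(y_*)^2\le CX/(\mu\delta)\le C\delta X$. Now use $|f^\perp(y)-f^\perp(y_*)|^2\le C|y-y_*|X$.

(c) The upper bound follows from $q_{\rho\mu}\le\rho q_\mu$. Testing $q_\mu$ with $\phi_{\rho\mu}$ and using (a) gives
$$\nu(\rho\mu)-\nu(\mu)\ge(\rho-1)\mu\langle\mathbf 1_{y<0}\phi_{\rho\mu}^2\rangle\ge c\mu\delta^3=c\min(\mu,\mu^{-1/2}).\qquad∎$$

For each $K$, choose an arbitrary $u\in\mathcal U$ and put $\Lambda=E(u)$. We proceed in four steps.

**Step 1: an energy identity.** Let $\nu'=\nu(\rho\mu)$ and $\psi(y)=\phi_{\rho\mu}(-y)$. Averaging over $y$ only, define the nonnegative amplitudes
$$A(x)=\langle u_+\phi\rangle_y,\qquad B(x)=\langle u_-\psi\rangle_y.$$
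Let $X(x)\ge0$ be the excess of $y\mapsto u_+(x,y)$ for $q_\mu$, plus the excess of $y\mapsto u_-(x,-y)$ for $q_{\rho\mu}$. Splitting $E$ between $u_+$ and $u_-$, and using $\|u\|^2=1+\bar u^2$, gives
$$\Lambda-\nu=\|u_x\|^2+\langle X\rangle+(\nu'-\nu)\|u_-\|^2+\nu\bar u^2.\tag{6}$$
All four terms are nonnegative. In the variable $t=x/K\in(0,\pi)$, Cauchy–Schwarz gives
$$\langle A_t^2+B_t^2\rangle\le K^2\|u_x\|^2.\tag{7}$$
If $\mu\ge\mu_0$, Lemma B.1(b) also gives
$$\|u_+-A\phi\|^2+\|u_--B\psi\|^2\le C\langle X\rangle.\tag{8}$$

**Step 2: $\ell\gg K^5$, any $\rho$.** Here $K^2\delta\to0$. The competitor $\sqrt2\sin y$ shows that $\Lambda\le1$ always holds. So every term in (6) is $O(\delta)$.

By (7) and Poincaré's inequality, $A$ and $B$ are within $o(1)$ of nonnegative constants $A_0,B_0$. By (8),
$$u=2A_0(\sin y)_+-2B_0(\sin y)_-+o(1)\quad\text{in }L^2.$$
Since $\bar u\to0$ and $\|u\|\to1$, we obtain $\|u-\sqrt2\sin y\|\to0$. This proves the inner-product and error claims for $\ell\gg K^5$ in both theorems.

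**Step 3: $\ell\ll K^5$ and $\rho=1$.** The function $(\cos t)_+\phi-(\cos t)_-\psi$ has mean zero and quotient $\nu+K^{-2}$. Therefore
$$\Lambda-\nu\le K^{-2}.\tag{9}$$
If $\mu\to0$, then $\Lambda\to0$, and
$$|\langle u\sin y\rangle|=|\langle u_y\cos y\rangle|\le\sqrt\Lambda\to0.$$
This proves the case $\ell\ll K$.

Suppose instead that $\mu\ge\mu_0>0$. We claim that, for almost every $x$,
$$\delta\min(A,B)^2\le CX.\tag{10}$$
If both amplitudes are positive, the continuous function $u(x,\cdot)$ has a zero $y_0$. If $y_0\ge0$, then $A\phi(y_0)=-u_+^\perp(y_0)$. Lemma B.1 gives
$$A^2(y_0+\delta)^2\le C(y_0+\delta)X,$$
and hence $\delta A^2\le CX$. If $y_0<0$, the reflected argument gives $\delta B^2\le CX$. This proves (10).

Since $K^2\delta\to\infty$, equations (6), (7), (9) and (10) imply
$$\langle X\rangle\le K^{-2},\qquad \bar u\to0,\qquad\langle A_t^2+B_t^2\rangle\le1,\qquad\|\min(A,B)\|\to0.$$
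Along subsequences, $A$ and $B$ converge uniformly and weakly in $H^1(0,\pi)$. Their limits have product zero, so they equal $D_+$ and $D_-$ for some $D\in H^1(0,\pi)$. Using (8) and $\langle\phi\rangle=\langle\psi\rangle\ge c$, we find
$$\langle D\rangle=0,\qquad\langle D^2\rangle=1,\qquad\langle D_t^2\rangle\le1.$$
The equality case of Poincaré's inequality forces $D=\pm\sqrt2\cos t$. Thus $\langle A+B\rangle\to2\sqrt2/\pi$, and
$$\sqrt2\langle u\sin y\rangle=\frac4\pi\langle\phi\sin y\rangle+o(1).$$
As $\phi$ is positive and increasing, $0\le\langle\phi\sin y\rangle\le\|(\sin y)_+\|=1/2$. This average tends to $1/2$ when $\mu\to\infty$.

We have proved the value $2/\pi$ and, by (8), the profile stated in Section 4. Every sequence has a subsequence on which $\mu$ either tends to zero or is bounded below. The general upper bound $2/\pi+o(1)$ follows.

**Step 4: $1\le\ell\ll K^5$ and $\rho>1$.** Put $\Delta_\nu=\nu'-\nu$. Since $c/K\le\mu\ll K^4$, Lemma B.1(c) gives $K^2\Delta_\nu\to\infty$.

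Fix $\eta>0$. Choose a smooth mean-zero function $D(t)$ with $\|D_+\|=1$ and $\|D_-\|^2\le\eta$. A narrow bump minus its mean, suitably scaled, has these properties. The competitor
$$D_+\phi-\frac{\langle\phi\rangle}{\langle\psi\rangle}D_-\psi$$
has mean zero and norm at least $1$. It gives
$$\Lambda-\nu\le C_\eta K^{-2}+C\eta\Delta_\nu.$$
Since $\eta$ is arbitrary,
$$\Lambda-\nu=o(\Delta_\nu).\tag{11}$$
Now (6) and $\Delta_\nu\le(\rho-1)\nu$ imply $\|u_-\|\to0$ and $\bar u\to0$. Consequently,
$$\langle|u-\bar u|\rangle\le2|\bar u|+2\langle u_-\rangle\to0.$$
This proves the first two claims of Theorem 4(a). ∎

## C Proof of the error lower bounds

We keep the notation of Appendix B. Every $u\in\mathcal U$ is a weak solution, with Neumann boundary conditions, of
$$-\Delta u+\mu\mathbf 1_{y<0}u_+-\rho\mu\mathbf 1_{y>0}u_-=\Lambda(u-\bar u).\tag{12}$$
Its even reflections across the sides of $\Omega$ are locally in $H^2$, and hence continuous.

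### C.1 Unequal label counts

Assume $\rho>1$ and $1\le\ell\ll K^5$. By (6) and (11), $\nu\le\Lambda<\nu'$ for large $K$.

**Step 1: the mean is positive.** Testing (12) with $-u_-$ gives
$$(\nu'-\Lambda)\|u_-\|^2\le\Lambda\bar u\langle u_-\rangle.$$
This implies $\bar u>0$ if $u_-\ne0$; if $u_-=0$, the same conclusion is immediate. Since $\langle u_-\rangle\le\|u_-\|$, we also obtain
$$\langle u_+\rangle=\bar u+\langle u_-\rangle\le\frac{\nu'\bar u}{\nu'-\Lambda}.\tag{13}$$

**Step 2: the positive set is small.** Test (12) with $\phi\min(u_+/\varepsilon,1)$. Discard the nonnegative term containing $|\nabla u|^2/\varepsilon$, and let $\varepsilon\to0$. The eigenvalue equation for $\phi$ gives
$$\nu\langle u_+\phi\rangle\le\Lambda\langle u_+\phi\rangle-\Lambda\bar u\langle\phi\mathbf 1_{u>0}\rangle.$$
Using $\phi\le2$, (13), $\nu'\le\rho\Lambda$ and (11), we find
$$\langle\phi\mathbf 1_{u>0}\rangle\le2\rho\,\frac{\Lambda-\nu}{\nu'-\Lambda}\to0.$$
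Since $\phi\ge cy$ for $y>0$, the relative area of $\{y>0,\ u>0\}$ tends to zero.

Finally, $\Delta u=0$ almost everywhere on $\{u=0\}$. By (12) and $\bar u>0$, this set is null. Thus $u<0<\bar u$ on all but a vanishing fraction of the positive class. The error at either level is at least $1/2-o(1)$, completing Theorem 4. ∎

### C.2 Equal label counts

Assume $\rho=1$ and $K\ll\ell\ll K^3$. Then $\delta\to0$ and $K\delta\to\infty$.

**Step 1: reductions.** Replacing $u$ by $-u(x,-y)$ if necessary, we may assume $\bar u\ge0$. This preserves the energy and both errors.

We use the monotone rearrangement inequality [2, 11]: if $u\in H^1(\Omega)$ and $u^*(\cdot,y)$ is the nonincreasing rearrangement of $u(\cdot,y)$, then $u^*\in H^1(\Omega)$ and $\|\nabla u^*\|\le\|\nabla u\|$. Rearrangement preserves the joint distribution of $(u,y)$. It therefore preserves the penalty, the mean, the variance and both errors. So we may also assume that $u$ is nonincreasing in $x$. Step 3 of Appendix B then gives $B\to\sqrt2(\cos t)_-$ uniformly.

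**Step 2: a thin misclassified strip.** Fix a small $\eta>0$. Constants below may depend on it. Since $\langle X\rangle\le K^{-2}$, we can choose $x_0$ with
$$x_0/K\in(\pi/2+\eta,\pi/2+2\eta),\qquad X(x_0)\le CK^{-2}.$$
We have $B(x_0)\ge c$ and $A(x_0)\le C$. For large $K$, Lemma B.1 gives
$$u_-(x_0,y)\ge c\delta-C\sqrt\delta/K\ge c_0\delta\qquad(0\le y\le\delta).$$
It also gives $u(x_0,y)\le C_0$ for $y\ge0$. By monotonicity, both bounds hold for all $x\ge x_0$.

Reflect $u$ evenly across $x=\pi K$ and $y=\pi/2$. On $[x_0,2\pi K-x_0]\times[0,\pi]$, we then have $u\le C_0$, and $u\le-c_0\delta$ on the bottom edge. In this rectangle, (12), $\Lambda\le1$ and $\bar u\ge0$ give
$$-\Delta u\le u_++\mu u_-.\tag{14}$$

**Step 3: the strip doubles in height.** Suppose $x_1\ge x_0$, $\delta\le r<\pi/2$, and $u<0$ on $[x_1,\pi K]\times[0,r]$. Put
$$d(r)=C_1r^{-1/2}\big(r/\delta+\log(1/\delta)\big),$$
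with $C_1$ a sufficiently large constant. We claim that, if $x_1+d(r)\le\pi K$, then
$$u<0\quad\text{on }[x_1+d(r),\pi K]\times[0,\min(2r,\pi/2)].\tag{15}$$

First we show that the positive part decays. Let $k=1+r/\pi$ and $\sigma=\sqrt{k^2-1}\ge\sqrt{r/2}$. On $Q=[x_1,2\pi K-x_1]\times[r,\pi-r]$, define
$$\Psi=\frac{\pi C_0}{r}\cos(k(\pi/2-y))\,\frac{\cosh(\sigma(\pi K-x))}{\cosh(\sigma(\pi K-x_1))}.$$
The cosine is at least $\sin(r/2)\ge r/\pi$ on $Q$. Hence $\Psi>0$ on $Q$ and $u\le\Psi$ on $\partial Q$. Also, $-\Delta\Psi=\Psi$.

By (14), the function $g=(u-\Psi)_+\in H_0^1(Q)$ satisfies $\int|\nabla g|^2\le\int g^2$. Since $Q$ has height less than $\pi$, its first Dirichlet eigenvalue exceeds $1$. Thus $g=0$. For any $x_2\in[x_1,\pi K]$, it follows that
$$u\le\theta:=\frac{2\pi C_0}{r}e^{-\sigma(x_2-x_1)}\quad\text{on }[x_2,2\pi K-x_2]\times[0,\pi].$$

Next we show that the negative values on the bottom edge dominate. On this last rectangle, $w=2\theta-u$ is positive. By (14) and $\mu\ge1$,
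$$(-\Delta+\mu)w\ge2\mu\theta-(1+\mu)u_+\ge0.$$
Take $x_*\in[x_2+\pi/2,\pi K]$. On $[x_*-\pi/2,x_*+\pi/2]\times[0,\pi]$, compare $w$ with
$$c_0\delta\cos(x-x_*)\frac{\sinh(\kappa(\pi-y))}{\sinh(\kappa\pi)},\qquad\kappa=\sqrt{\mu+1}\le2/\delta.$$
This function is annihilated by $-\Delta+\mu$ and is at most $w$ on the boundary. The maximum principle gives
$$u(x_*,y)\le2\theta-\tfrac12c_0\delta e^{-2y/\delta}\qquad(0\le y\le\pi/2).$$
Choose $x_2=x_1+d(r)-\pi/2$. Since $r\ge\delta$, a large enough $C_1$ makes the right-hand side negative for $y\le2r$. This proves (15).

**Step 4: iteration.** Apply (15) with $r=\delta,2\delta,4\delta,\dots$ until the strip reaches $y=\pi/2$. The total horizontal distance is
$$\sum_{2^j\delta<\pi/2}d(2^j\delta)=O\big(\delta^{-1}+\delta^{-1/2}\log(1/\delta)\big)=o(K).$$
So, for large $K$, every step is permitted, and $u<0\le\bar u$ on
$$\{x\ge(\pi/2+3\eta)K,\ y>0\}.$$
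This part of the positive class has relative area $1/4-3\eta/(2\pi)$ and is misclassified at both levels. Letting $\eta\to0$ completes the proof of Theorem 3. ∎
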